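# Learning directed networked dynamical systems from an arbitrarily narrow frequency band

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked linear dynamical system on $p$ nodes is driven by unobserved inputs of unknown color. The inputs are uncorrelated across nodes inside one frequency band, which may be arbitrarily narrow. Outside it they may vanish or be correlated in any way. We show that the band alone determines every stable, strictly causal network, including edge directions and feedback loops, through the unique solution of a linear matrix inequality. In particular, a continuous-time network is identifiable from low-pass filtered samples taken at any rate. We then determine the sample complexity. For bounded degree and edges of gain at least $m$ in the band, an observation time $T=m^{-(4/\theta-2)+o(1)}\log p$ is necessary and sufficient. Here $\theta\in(0,1]$ is a harmonic measure determined by the band and the memory of the network. A semidefinite program attains this rate in polynomial time, from independent recordings or from a single trajectory. For first-order networks the exponent is $2$ on every band.

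## 1 INTRODUCTION

Passive topology learning asks which nodes of a networked linear dynamical system (LDS) drive which others, given only recordings of their states. The standard premise is that each node has its own exogenous input, uncorrelated with the others. This premise often holds on only part of the spectrum. Common disturbances couple the inputs at some frequencies, excitation is absent at others, and anti-aliasing filters remove everything above the Nyquist frequency. This article asks what can be learned from the band that remains.

**Prior Work:** Materassi and Salapaka (2012) showed that the non-causal Wiener filter recovers a network up to spurious two-hop edges. Talukdar et al. (2020) removed those edges, for undirected networks, with a phase test. Doddi et al. (2022), the starting point of this article, proved that the test succeeds with $O(\log p)$ trajectories under non-white inputs. Their estimator reads the data at a single frequency, but it does not find directions. It also needs a phase margin, which is zero for symmetric weights and identical input spectra. Rayas et al. (2024) treat symmetric networks with a Whittle likelihood.

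Directions are known to be recoverable from limited frequency information under further assumptions. Veedu et al. (2024) require an acyclic graph and identical input spectra. Shahrampour and Preciado (2015) require identical input spectra and, for general directed graphs, interventions.

**Directions and the full spectrum:** General directed networks are identified passively by causal prediction or, equivalently, by spectral factorization (Materassi and Salapaka, 2012; Hayden et al., 2017). Both use all frequencies. Even frequency-resolved Granger causality is computed from a factorization of the whole spectrum (Geweke, 1982; Dhamala et al., 2008), and band-pass filtering does not localize it (Barnett and Seth, 2011). A rational spectrum could be continued analytically from a band and then factored. Arbitrary input spectra admit no such continuation.

We show that the rest of the spectrum is unnecessary for identification, and we find the exact exponent of its statistical cost. The idea is to apply analytic continuation to a scalar function from which the input spectra have been eliminated. We do not assume generic weights, acyclicity, a phase margin, or any relation between the spectra of different inputs. To our knowledge, the convex characterization, identifiability from a band in this generality, and the sample complexity exponent are new.

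Section 2 gives the model, the estimator and Theorems 2.1–2.4. Section 3 analyzes the estimator, and Section 4 proves the theorems. The supporting lemmas are proved in Section 5 and the Appendix. Section 6 discusses consequences and limitations.

## 2 MAIN RESULTS

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,p\}$, with cycles allowed. The first-order model is

$$x_i(k+1)=h_{ii}x_i(k)+\sum_{j\ne i}h_{ij}x_j(k)+e_i(k),\qquad |h_{ii}|<1. \tag{1}$$

We work with the more general frequency-domain model

$$X=H(z)X+P,\qquad B:=I-H,\qquad F:=B^{-1}. \tag{2}$$

The transfer matrix $H$ has a real impulse response and zero diagonal, and $(j\to i)\in E$ exactly when $H_{ij}\not\equiv0$. Eq. 1 is the case $H_{ij}=h_{ij}/(z-h_{ii})$. Frequency $f$ refers to $z=e^{\iota f}$.

Call a transfer matrix *stable* if it is holomorphic near $\{|z|\ge1\}\cup\{\infty\}$. The network is *well-posed* if $H$ and $F$ are stable and $H(\infty)=0$.

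In continuous time, stable means holomorphic near the closed right half-plane and bounded on it. Frequency $f$ then refers to $s=\iota f$, and the value at $\infty$ is the limit along the positive real axis. Links with transport delays are allowed.

The input is a zero-mean wide-sense stationary process. Its power spectral density (PSD) satisfies

$$\Phi_P(f)=\Psi(f)=\operatorname{diag}(\psi_1(f),\dots,\psi_p(f))\succ0\qquad\text{for }f\in\Omega. \tag{3}$$

The *band* $\Omega$ is a known closed interval of positive length, contained in $[0,\pi]$ in discrete time.

**Topology Learning:** Let $B_j$ be row $j$ of $B$ and $F_j$ column $j$ of $F$. Let $\Pi_j$ be the matrix with a single $1$ at position $(j,j)$. The filter $Q^{(j)}:=F\Pi_jB=F_jB_j$ extracts from the states the response to input $j$. On $\Omega$, the inverse PSD $K:=\Phi_x^{-1}$ satisfies

$$K=B^*\Psi^{-1}B,\qquad KQ^{(j)}=\psi_j^{-1}B_j^*B_j\succeq0 . \tag{4}$$

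Throughout, $\succeq0$ means Hermitian and positive semidefinite. This positivity, together with causality, characterizes $Q^{(j)}$.

**Theorem 2.1 (exact recovery from a band).** *Consider a well-posed network, in discrete or continuous time, that satisfies Eq. 3. For each $j\in V$, the only stable transfer matrix $Q$ with*

$$Q(\infty)=\Pi_j\qquad\text{and}\qquad KQ\succeq0\ \text{ on }\Omega$$

*is $Q^{(j)}$. On $\Omega$ it gives $H_{jk}=-(KQ)_{jk}/(KQ)_{jj}$ for $k\neq j$. Consequently, two such networks whose state PSDs agree on $\Omega$ have the same transfer matrix $H$ and the same directed graph.*

Theorem 2.1 needs no regularity of $\Psi$ and no assumption outside $\Omega$.

### 2.1 Semidefinite Filter Estimator

For finite samples we work in discrete time. We assume known constants $\rho\in(0,1)$, $U\ge2$, $d\ge1$ and $m\in(0,1]$ with the following properties.

* **(A1)** $B$ and $F$ are holomorphic in $|z|>\rho$, where $\|B\|_2,\|F\|_2\le U$. Each node has at most $d$ parents and at most $d$ children.
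* **(A2)** The state is Gaussian, with $\|\Phi_x\|_2\le U^3$ at all frequencies. On $\Omega$, Eq. 3 holds, $\psi_i\ge1/U$, and $|\psi_i^{(k)}|\le U^{k+1}k!$ for $k\ge0$.
* **(A3)** Every edge has $\max_{f\in\Omega}|H_{ij}(e^{\iota f})|\ge m$.

The data are $n$ trajectories of length $N$, and $T=nN$. Following Doddi et al. (2022), we consider two regimes.

(i) **Restart & Record:** the trajectories are independent.

(ii) **Consecutive:** they are successive pieces of one trajectory.

Fix an accuracy $\xi$ and a closed interval $\Omega'$ in the interior of $\Omega$. Let $\mathcal F$ be a grid of spacing $\xi^2$ in $\Omega'$, and let $L$ be a sufficiently large multiple of $\log(1/\xi)$. First compute the sparse estimates $\hat K(f)$, $f\in\mathcal F$, described in the proof of Lemma 3.1.

For each node $j$, find a filter $Q(z)=\Pi_j+\sum_{k=1}^LQ_kz^{-k}$ with real coefficients, and complex matrices $Y_f,Z_f,D_f$, such that for all $k\le L$ and $f\in\mathcal F$,

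$$\begin{gathered}
\|Q_k\|_*\le U^2\rho^k,\qquad \|\hat K(f)Q(e^{\iota f})-Y_f-Z_f\|_*\le\xi^2,\qquad
\begin{pmatrix}Y_f&Z_f^*\\ Z_f&D_f\end{pmatrix}\succeq0,\\
\operatorname{tr}Y_f\le U^3,\qquad \operatorname{tr}D_f\le U^3\xi^2,\qquad Y_f[j,j]\ge1/U .
\end{gathered}\tag{5}$$

Here $\|\cdot\|_*$ is the nuclear norm, so Eq. 5 is a semidefinite feasibility problem. The blocks $Z_f,D_f$ absorb the error of $\hat K$ in a structured way, which is what gives the sharp exponent below. For $k\ne j$ and a threshold $\tau$, set

$$\hat H_{jk}(f)=-\frac{Y_f[j,k]}{Y_f[j,j]},\qquad \hat E=\Big\{k\to j:\ \max_{f\in\mathcal F}|\hat H_{jk}(f)|\ge\tau\Big\}. \tag{6}$$

### 2.2 Sample Complexity

The map $y=(z+z^{-1})/2$ sends the annulus $\rho<|z|<1/\rho$ onto the interior $\mathcal D$ of an ellipse with foci $\pm1$. It sends the band to the segment $J=\{\cos f:f\in\Omega\}$. Let $\omega$ be the harmonic measure of $J$: it is harmonic in $\mathcal D\setminus J$, equals $1$ on $J$, and equals $0$ on $\partial\mathcal D$. Define

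$$\theta:=\min_{-1\le y\le1}\omega(y)\in(0,1]. \tag{7}$$

Thus $\theta$ depends only on $\rho$ and $\Omega$, and $\theta=1$ exactly when $\Omega=[0,\pi]$. Below, $\eta>0$ is arbitrarily small. The constants $c,C$, and those in $O(\cdot)$, depend only on $\rho,U,d,\Omega,\eta$.

**Theorem 2.2 (structure learning).** *Assume (A1)–(A3) and let $\epsilon\in(0,1/2)$. In either regime, suppose that $N\ge Cm^{-\eta}$ and*

$$T\ge C\,m^{-(4/\theta-2)-\eta}\log(p/\epsilon).$$

*Then, for suitable $\xi,\Omega',\tau$, the estimator of Eq. 6 satisfies $\mathbb P[\hat E=E]\ge1-\epsilon$. It runs in time polynomial in $p$ and $T$.*

**Theorem 2.3 (matching lower bound).** *Let $U$ be sufficiently large and $m$ sufficiently small, in terms of $\rho,\Omega,\eta$, and let $p\ge16$. In either regime, suppose that*

$$T\le c\,m^{-(4/\theta-2)+\eta}\log p.$$

*Then every estimator has $\mathbb P[\hat E\ne E]\ge1/2$ on some network satisfying (A1)–(A3).*

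For $\theta<1$, the hard instances have links of high order. The first-order model is easier.

**Theorem 2.4 (first-order networks).** *For networks of the form of Eq. 1, Theorem 2.2 holds on every band with $4/\theta-2$ replaced by $2$, using an iterated version of Eq. 5. The conclusion of Theorem 2.3 holds for this class when $T\le cm^{-2}\log p$.*

## 3 HARMONIC-MEASURE BASED ANALYSIS OF THE ESTIMATOR

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $s$ be holomorphic in the annulus $\rho<|z|<1/\rho$. If $|s|\le M$ there and $|s|\le\zeta$ on the arcs $e^{\pm\iota\Omega}$, then

$$|s(z)|\le\zeta^{\omega(y)}M^{1-\omega(y)} . \tag{8}$$

See Trefethen (2020) for its role in numerical analytic continuation. The next two lemmas are proved in Section 5.

**Lemma 3.1 (inverse PSD).** *Assume (A1) and (A2), and fix $\Omega'$. If $N\ge C\xi^{-\eta}$ and $T\ge C\xi^{-2-2\eta}\log(p/\epsilon)$, then in either regime a polynomial-time estimator satisfies $\max_{f\in\mathcal F}\|\hat K(f)-K(f)\|_2\le\xi$ with probability at least $1-\epsilon$.*

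**Lemma 3.2 (continuation).** *Put $\vartheta=(1-\eta)^2\theta$. There are $\rho'\in(\rho,1)$ and a closed interval $\Omega'$ in the interior of $\Omega$ with the following properties. Let $g=\sum_{k\ge1}g_kz^{-k}$ have real coefficients, with $|g|\le M$ for $|z|>\rho'$.*

*(a) If $|\Im g|\le\zeta$ on $\Omega'$, then $|g|\le C\zeta^{\vartheta}M^{1-\vartheta}$ on the unit circle.*

*(b) If $|g|\le\zeta$ on $\Omega'$, then $|g|\le\zeta^{1-\eta}M^{\eta}$ on $\Omega$.*

Fix these $\rho'$ and $\Omega'$ from now on, and put $\lambda=\vartheta/(2-\vartheta)$. Write $\Pi^\perp=I-\Pi_j$. To a feasible point of Eq. 5 associate the scalar function

$$g(z):=\operatorname{tr}\big(BQF\Pi^\perp\big)=\operatorname{tr}\big((I-Q^{(j)})Q\big). \tag{9}$$

It has real coefficients and vanishes at $\infty$. By (A1) and the first constraint of Eq. 5, $|g|\le C$ on $|z|\ge\rho'$. This bound does not depend on $p$, and the definition of $g$ does not involve $\Psi$.

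**Proposition 1.** *Suppose $\xi\le c$ and $\|\hat K-K\|_2\le\xi$ on $\mathcal F$. Then Eq. 5 is feasible, with $Q$ the truncation of $Q^{(j)}$. If a feasible point satisfies $|g|\le\Delta^2$ on $|z|\ge\rho'$ for some $\Delta\ge\xi$, then*

$$\max_{f\in\mathcal F,\ k\ne j}|\hat H_{jk}(f)-H_{jk}(e^{\iota f})|\le C\xi^{\lambda}\Delta^{1-\lambda}.$$

*In particular, every feasible point has error at most $C\xi^\lambda$.*

*Proof.* On $\Omega$ we have $\|K\|_2,\|K^{-1}\|_2\le U^3$. Hence $\hat K$ is invertible and $\|\hat K^{-1}-K^{-1}\|_2\le C\xi$.

**Feasibility.** Since $\|Q^{(j)}\|_*\le U^2$ on $|z|>\rho$, Cauchy's estimate gives the first constraint. Put $a=(\hat K-K)F_j$, so that $\|a\|_2\le U\xi$, and take

$$Y_f=\psi_j^{-1}B_j^*B_j,\qquad Z_f=aB_j,\qquad D_f=\psi_j\,aa^* .$$

The block matrix is positive semidefinite of rank one, and the last three constraints hold. By Eq. 4, $Y_f+Z_f=\hat KQ^{(j)}$. Truncating $Q^{(j)}$ changes the right side by $O(\rho^L)\le\xi^2$.

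**The function $g$ is nearly real on the grid.** Take any feasible point and any $f\in\mathcal F$. Factor the block matrix, so that

$$Y_f=S_1^*S_1,\qquad Z_f=S_2^*S_1,\qquad \|S_1\|_{\rm F}\le C,\qquad\|S_2\|_{\rm F}\le C\xi .$$

Put $\sigma_f=\|S_1F\Pi^\perp\|_{\rm F}$. Then $\|Y_fF\Pi^\perp\|_*\le C\sigma_f$ and $\|Z_fF\Pi^\perp\|_*\le C\xi\sigma_f$. The second constraint gives $Q=\hat K^{-1}(Y_f+Z_f)+O(\xi^2)$ in nuclear norm. Therefore

$$g(e^{\iota f})=\operatorname{tr}\big(BK^{-1}Y_fF\Pi^\perp\big)+O(\xi\sigma_f+\xi^2).$$

Since $BK^{-1}=\Psi F^*$, this reads

$$g(e^{\iota f})=\sum_{k\ne j}\psi_k\,(F^*Y_fF)_{kk}+O(\xi\sigma_f+\xi^2). \tag{10}$$

The sum is real and at least $\sigma_f^2/U$.

**Continuation.** Let $\sigma=\max(\xi,\max_f\sigma_f)$. By Eq. 10, $|\Im g|\le C\xi\sigma$ on $\mathcal F$. The derivative of $g$ is bounded on the unit circle and the grid has spacing $\xi^2$, so the same bound holds on $\Omega'$. Eq. 10 and Lemma 3.2(a) now give

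$$\sigma^2\le C\max_{|z|=1}|g|+C\xi\sigma\le C(\xi\sigma)^{\vartheta}\Delta^{2(1-\vartheta)}+C\xi\sigma .$$

Either $\sigma\le C\xi$ or $\sigma^{2-\vartheta}\le C\xi^\vartheta\Delta^{2-2\vartheta}$. In both cases $\sigma\le C\xi^\lambda\Delta^{1-\lambda}$.

**Reading off the links.** The matrix $\Gamma=F^*Y_fF$ is positive semidefinite with bounded trace, and $\sum_{k\ne j}\Gamma_{kk}\le\sigma^2$. Hence $\|\Gamma-\Gamma_{jj}\Pi_j\|_2\le C\sigma$, and

$$Y_f=B^*\Gamma B=\Gamma_{jj}B_j^*B_j+O(\sigma).$$

It follows that $Y_f[j,k]+H_{jk}Y_f[j,j]=O(\sigma)$. Divide by $Y_f[j,j]\ge1/U$. ∎

The lower bound rests on the following construction, proved in the Appendix. It shows that the exponent in Proposition 1 cannot be improved.

**Lemma 3.3 (confusable links).** *Let $\theta<1$. For every sufficiently small $m$ there are functions $u,v$ with real coefficients, holomorphic and bounded by $1$ in $|z|>\rho$, and vanishing at $\infty$, such that on $\Omega$*

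$$|u|\ge m,\qquad|v|\ge m,\qquad |uv|\le\tfrac12,\qquad |u|\,|\arg(uv)|\le C\,m^{(2-\theta)/\theta-\eta}.$$

*Moreover, as functions of $y=\cos f$, both $\log|u/v|$ and $|uv|$ extend holomorphically to a neighborhood of $J$, where they are bounded by $C$. The neighborhood and $C$ depend only on $\rho,\Omega,\eta$.*

## 4 PROOF OF MAIN THEOREMS

*Proof of Theorem 2.1.* The substitution $z=e^s$ reduces discrete time to continuous time. By Eq. 4, $Q^{(j)}$ satisfies the conditions. Let $Q$ be any solution and put $R=BQF$. Then $R$ is stable, $R(\infty)=\Pi_j$, and on $\Omega$

$$\Psi^{-1}R=F^*(KQ)F\succeq0 .$$

As $\Psi$ is diagonal and positive, each $R_{kk}$ is real on $\Omega$. The function $f\mapsto\Im R_{kk}(\iota f)$ is real-analytic, so it vanishes on the whole axis. By Schwarz reflection, $R_{kk}$ extends to a bounded entire function, and is therefore constant. Its value at $\infty$ gives $R_{jj}\equiv1$ and $R_{kk}\equiv0$ for $k\ne j$.

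In a positive semidefinite matrix, a zero diagonal entry forces a zero row and column. Hence $R=\Pi_j$ on $\Omega$, and everywhere by analyticity. This says that $Q=Q^{(j)}$. The formula for $H_{jk}$ follows from Eq. 4, and the values of $H$ on $\Omega$ determine $H$. ∎

When $Q$ is the filter of a second network, $R_{kk}=(B'F)_{jk}\big((B'F)^{-1}\big)_{kj}$. This is an entry of the relative gain array of Bristol (1966), whose invariance under diagonal scaling explains why the input spectra drop out.

*Proof of Theorem 2.2.* By Lemma 3.2(b), every edge has gain at least $m':=(m/U^\eta)^{1/(1-\eta)}$ somewhere in $\Omega'$. Its gain is therefore at least $m'-C\xi^2$ somewhere in $\mathcal F$.

Take $\xi=c\,(m')^{1/\lambda}$ and $\tau=m'/2$. On the event of Lemma 3.1, Proposition 1 bounds all estimation errors by $m'/4$, and also $C\xi^2\le m'/4$. Thus $\hat E=E$.

Lemma 3.1 requires $N\ge C\xi^{-\eta}$ and $T\ge C\xi^{-2-2\eta}\log(p/\epsilon)$. As $\eta\to0$, the corresponding exponents of $1/m$ tend to $0$ and to $2(2-\theta)/\theta=4/\theta-2$. Renaming $\eta$ gives the stated conditions.

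The programs have size polynomial in $p$ and $1/\xi$. Relax their constraints by a sufficiently high fixed power of $\xi/p$. The feasible set is then bounded and contains a ball of inverse-polynomial radius, so the ellipsoid method finds a point in polynomial time. Adding a small multiple of the identity restores positivity of the block matrix. These perturbations affect only the constants in Proposition 1. ∎

*Proof of Theorem 2.3.* Suppose first that $\theta<1$. Take $u,v$ from Lemma 3.3 and put $\kappa=|u/v|$ on $\Omega$. Define two networks on two nodes.

* Type I has the single link $H_{12}=u$, with $\psi_1=\kappa(1-|uv|)$ and $\psi_2=1$.
* Type II has the single link $H_{21}=v$, with $\psi_1=\kappa$ and $\psi_2=1-|uv|$.

Their edges point in opposite directions. On $\Omega$ their state PSDs are

$$\Phi_{\rm I}=\begin{pmatrix}\kappa&u\\ \bar u&1\end{pmatrix},\qquad \Phi_{\rm II}=\begin{pmatrix}\kappa&\kappa\bar v\\ \kappa v&1\end{pmatrix}. \tag{11}$$

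Outside $\pm\Omega$, let both state PSDs equal $I$. This is allowed because the inputs may be correlated there. By Lemma 3.3 and Cauchy's estimates, (A1)–(A3) hold for large $U$, and the eigenvalues of both PSDs lie in $[c,C]$. Also $|u-\kappa\bar v|\le|u|\,|\arg(uv)|$. Hence the PSDs differ everywhere by at most $\zeta:=Cm^{(2-\theta)/\theta-\eta}$.

Form $q=\lfloor p/2\rfloor$ independent pairs of nodes, leaving any remaining node isolated. Under hypothesis $i$, pair $i$ has type II and all other pairs have type I. The $q$ graphs are distinct.

In either regime, the covariance matrices of the data have eigenvalues in $[c,C]$. Two of them differ by a matrix of rank at most $4T$ and norm at most $\zeta$. The Kullback–Leibler divergence between centered Gaussians is $\frac12\sum(\mu_l-1-\log\mu_l)$, where the $\mu_l$ are the generalized eigenvalues of the two covariances. It is therefore at most $CT\zeta^2$.

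By Fano's inequality, every estimator errs under some hypothesis with probability at least

$$1-\frac{CT\zeta^2+\log2}{\log q}.$$

Since $q\ge8$, this is at least $1/2$ when $T\le c\zeta^{-2}\log p$. Rename $\eta$ to conclude.

If $\theta=1$, use unit white inputs, and let hypothesis $i$ have the single link $m/z$ on pair $i$. The same argument applies with $\zeta=Cm$. ∎

*Proof of Theorem 2.4.* The last construction is first-order and is valid on every band. This proves the lower bound.

For the upper bound, work on the event of Lemma 3.1. Suppose all $\hat H_{ik}(f)$ are known to have error at most $\delta$, where $\xi\le\delta\le c$. We show how to reduce the error to $C\xi^\lambda\delta^{1-\lambda}$.

**Fitting a first-order network.** Fix $f_0\in\mathcal F$ and put $z_0=e^{\iota f_0}$. Note that $\sin f_0\ge c$. If $|\hat H_{ik}(f_0)|\le\delta$, set $\check H_{ik}=0$. Otherwise choose real $\alpha,\beta$ with

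$$|\beta|\le\rho,\qquad |(z_0-\beta)\hat H_{ik}(f_0)-\alpha|\le2\delta,$$

and set $\check H_{ik}=\alpha/(z-\beta)$. The true pair $(h_{ik},h_{ii})$ satisfies these convex constraints.

The matrix $\check H-H$ is supported on true edges. Each entry is $O(\delta)$ at $z_0$ and is a real linear polynomial divided by a monic quadratic with roots in $[-\rho,\rho]$. Because $\sin f_0\ge c$, both coefficients of the numerator are $O(\delta)$.

Put $\rho_1=(\rho+\rho')/2$. The degree bound gives $\|\check H-H\|_2\le C\delta$ on $|z|\ge\rho_1$. Define $\check Q=(I-\check H)^{-1}\Pi_j(I-\check H)$. Both $\check Q$ and $Q^{(j)}$ are idempotents of rank one, so on $|z|\ge\rho_1$,

$$\|\check Q-Q^{(j)}\|_*\le C\delta,\qquad \operatorname{tr}\big((I-\check Q)Q^{(j)}\big)=\tfrac12\operatorname{tr}\big((\check Q-Q^{(j)})^2\big)=O(\delta^2).$$

**Solving again.** Let $[\,\cdot\,]_k$ denote the coefficient of $z^{-k}$. Add to Eq. 5 the convex constraints

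$$\|[Q-\check Q]_k\|_*\le C\delta\rho_1^k,\qquad \big|[\operatorname{tr}((I-\check Q)Q)]_k\big|\le C\delta^2\rho_1^k,\qquad k\le L .$$

The truncation of $Q^{(j)}$ remains feasible, by Cauchy's estimate. For any feasible point, the coefficients with $k>L$ are $O(\rho_1^k)$. They contribute $O((\rho_1/\rho')^L)\le\xi^2$ on $|z|\ge\rho'$. In that region, therefore, $\|Q-Q^{(j)}\|_*\le C\delta$ and $|\operatorname{tr}((I-\check Q)Q)|\le C\delta^2$. Consequently

$$g=\operatorname{tr}\big((I-\check Q)Q\big)+\operatorname{tr}\big((\check Q-Q^{(j)})(Q-Q^{(j)})\big)-\tfrac12\operatorname{tr}\big((\check Q-Q^{(j)})^2\big)=O(\delta^2).$$

Proposition 1 with $\Delta=C\delta$ gives the claimed improvement.

Start from $\delta=C\xi^\lambda$. The recursion $\delta/\xi\mapsto C(\delta/\xi)^{1-\lambda}$ reaches $\delta=O(\xi)$ in $O(\log\log(1/\xi))$ rounds. Finish as in Theorem 2.2, now with $\xi=cm'$. ∎

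## 5 PROOFS OF THE ESTIMATION AND CONTINUATION LEMMAS

Lemma 3.1 combines the flat-top lag windows of Politis and Romano (1995) with the constrained inversion of Cai et al. (2011).

*Proof of Lemma 3.1.* Fix a smooth even function $w:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. Let $\ell=\lceil C\xi^{-\eta}\rceil\le N/2$. Let $\hat R(t)$ be the average of the $n(N-|t|)$ products $x(k+t)x(k)^{\mathsf T}$ available within trajectories. Put

$$\tilde\Phi(f)=\sum_{|t|\le\ell}w(t/\ell)\hat R(t)e^{-\iota ft}.$$

**Bias.** Write $w(t)=\int\check w(a)e^{\iota at}\,da$. Then $\mathbb E\tilde\Phi(f)=\int\check w(a)\Phi_x(f-a/\ell)\,da$. The Schwartz function $\check w$ has integral $1$, and all its higher moments vanish.

The PSD is bounded everywhere and has bounded derivatives of each order on $\Omega$. For $f\in\Omega'$, its Taylor remainder of order $r$ at displacement $b$ is thus at most $C_r|b|^r$ for all real $b$. The bias is therefore $O(\ell^{-r})$. With $r=\lceil1/\eta\rceil$ and a large constant in $\ell$, it is at most $\xi_0/2$. Here $\xi_0$ is a small constant multiple of $\xi$, fixed below.

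**Fluctuation.** For a centered Gaussian vector $X$ with covariance of norm at most $U^3$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\mathbb P\big[|X^{\mathsf T}AX-\mathbb EX^{\mathsf T}AX|>t\big]\le2\exp\big(-c\min\{t^2/\|A\|_{\rm F}^2,\ t/\|A\|_2\}\big).$$

The data have such a covariance in both regimes. The real and imaginary parts of each entry of $\tilde\Phi(f)$ are quadratic forms in at most $2T$ variables. Their matrices have $O(\ell)$ nonzero entries in each row and column, each of size $O(1/T)$. So $\|A\|_2$ and $\|A\|_{\rm F}^2$ are $O(\ell/T)$.

Take a union bound over $p^2$ entries and $O(\xi^{-2})$ frequencies. For the stated $T$, all entries of $\tilde\Phi-\Phi_x$ on $\mathcal F$ are at most $\xi_0$, with probability at least $1-\epsilon$.

**Inversion.** By Eq. 4, each row and column of $K$ has at most $(d+1)^2$ nonzero entries, and hence $\ell_1$ norm at most $b_0=(d+1)U^3$. Let $I_i$ and $K_i$ be the $i$th columns of $I$ and $K$. Choose a vector $a$ with

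$$\|a\|_1\le b_0,\qquad\|\tilde\Phi a-I_i\|_\infty\le b_0\xi_0.$$

The vector $K_i$ is feasible. Any feasible $a$ has $\|\Phi_x(a-K_i)\|_\infty\le2b_0\xi_0$, and so $\|a-K_i\|_\infty\le2b_0^2\xi_0$.

Set the entries of $a$ of modulus at most $2b_0^2\xi_0$ to zero, and use the result as column $i$ of $\hat K$. Then $\hat K-K$ is supported on the support of $K$, with entries at most $4b_0^2\xi_0$. Its norm is at most $4(d+1)^2b_0^2\xi_0$. Choose $\xi_0$ to make this equal to $\xi$. ∎

*Proof of Lemma 3.2.* Let $\mathcal D',J',\omega'$ correspond to $\rho',\Omega'$. Let $\mathcal G$ be the Green function of $\mathbb C\setminus J'$ with pole at infinity. The maximum principle gives $1-\omega'\le\mathcal G/\min_{\partial\mathcal D'}\mathcal G$, which tends to zero uniformly on $J$ as $J'\uparrow J$. Also $\omega\to0$ uniformly on $\partial\mathcal D'$ as $\rho'\downarrow\rho$.

By the maximum principle on $\mathcal D'\setminus J$, we can therefore arrange that $\omega-\omega'\le\eta\theta$. Then $\omega'\ge(1-\eta)\omega$ on $[-1,1]$.

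Both claims are trivial if $\zeta>M$, so assume $\zeta\le M$. Since $g$ has real coefficients, the hypotheses also hold on $-\Omega'$. Part (b) is Eq. 8 for $\rho',\Omega'$, applied to $g$.

For (a), let $s(z)=g(z)-g(1/z)$. It is bounded by $2M$ in the annulus and equals $2\iota\Im g$ on the unit circle. Eq. 8 gives $|s|\le2M(\zeta/M)^{(1-\eta)\theta}$ on that circle. Each $g_k$ is a Fourier coefficient of $s$ and obeys the same bound. Cauchy's estimate also gives $|g_k|\le M(\rho')^k$. The geometric mean of these bounds, with weights $1-\eta$ and $\eta$, yields

$$|g_k|\le2M(\zeta/M)^{\vartheta}(\rho')^{\eta k}.$$

Sum over $k$. ∎

## 6 EXTENSIONS AND PATH FORWARD

One band of spatially uncorrelated excitation determines a directed network, and its harmonic measure fixes the exponent of the sample complexity. We record three consequences of the arguments.

**Slowly sampled continuous-time LDS:** Pass all states through a common, possibly unknown, filter $G_0$ that vanishes above the Nyquist frequency and is nonzero on $\Omega$. The PSD of the samples determines $|G_0|^2\Phi_x$ on $\Omega$. The scalar $|G_0|^2$ can be absorbed into $\Psi$. By Theorem 2.1, the samples determine $H$, however low the sampling rate.

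**Finitely many frequencies:** Any $2p$ distinct frequencies in $(0,\pi)$ at which Eq. 3 holds determine $H$ among well-posed networks of the form of Eq. 1. To see this, take $Q$ from the second network in the proof of Theorem 2.1. The entry $R_{kk}$ is unchanged when $B,B'$ are replaced by $zI-h$, $zI-h'$, so it is a real rational function of degree at most $2p$.

The numerator of its imaginary part is a sine polynomial of degree at most $2p$. Having $2p$ zeros in $(0,\pi)$, it vanishes identically. The rest of the proof gives $H=H'$ at those frequencies, and one non-real point determines a first-order link.

A single frequency $f$ does not suffice. For $0<a<\sin f$, the opposite links $u=a/(z-\cos f)$ and $v=-u$ have $uv\in(0,1)$ at $f$, and the two PSDs in Eq. 11 coincide there.

**The cost of unknown color:** Suppose two networks satisfy (A1), both have $\Psi=I$ on $\Omega$, and their PSDs differ there by at most $\xi$. Put $M=B'F$. Eq. 8, applied to $M(z)M(1/z)^{\mathsf T}-I$, shows that $M^*-M^{-1}=O(\xi^\theta)$ on the unit circle. Since $M^{-1}$ is causal, comparing positive powers of $z$ bounds the $k$th coefficient of $M-I$ by $C\min(\xi^\theta,\rho^k)$. Hence $H-H'=O(\xi^\theta\log(1/\xi))$ on the circle.

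With unknown color, Proposition 1 and Lemma 3.3 show that the correct exponent is $\theta/(2-\theta)$. So unknown color worsens the stability exponent exactly when part of the spectrum is missing.

**Limitations:** The bounds match up to the factors $m^{\pm\eta}$. We have not tracked the constants, which can be very large for narrow bands or long memory, and we make no claim about practical sample sizes. Instantaneous links and correlation between inputs inside the band are not covered. We do not know whether a number of frequencies independent of $p$ determines every first-order network.

## Appendix

*Proof of Lemma 3.3.* We construct a causal function that is almost real and positive on the band, and then split it into two factors of comparable size. Take $\eta$ small enough that $\theta+\eta<1-\eta$.

**Step 1: an extremal function.** Map $\mathcal D\setminus J$ conformally by $\phi$ onto an annulus $r<|\phi|<1$, with $J$ corresponding to the inner circle. After a rotation, $\phi(\bar y)=\overline{\phi(y)}$. We have $|\phi|=r^{\omega}$, and $\phi$ extends across the ellipse by reflection.

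For a large integer $k$, use the classical Chebyshev-type function

$$\chi=\tfrac12\big(\phi^k+r^{2k}\phi^{-k}\big),\qquad \Lambda:=r^{2k}.$$

Its imaginary part tends to zero at $J$, and it is bounded near the endpoints of $J$. By reflection, $\chi$ is holomorphic in all of $\mathcal D$. It satisfies $|\chi|^2\le\Lambda^{\omega}$ in $\mathcal D$, and $|\chi|^2\le\Lambda^{-\eta}$ on a fixed neighborhood of $\overline{\mathcal D}$. For real $t\in\mathcal D\setminus J$, the value $\phi(t)$ is real, so $\chi(t)^2\ge\Lambda^{\omega(t)}/4$.

Put $S(y)=(1-y^2)\chi(y)^2$ and $\mu=\int_{-1}^1\sqrt{1-t^2}\,S(t)\,dt$. By Eq. 7 and the continuity of $\omega$,

$$c\Lambda^{\theta+\eta}\le\mu\le C\Lambda^\theta . \tag{12}$$

**Step 2: a causal function.** For $|z|>1$ and $y=(z+z^{-1})/2$, define

$$g(z)=\int_{-1}^1\frac{\sqrt{1-t^2}\,S(t)}{(y-t)^2}\,dt .$$

It has real coefficients and is $O(z^{-2})$ at infinity. Write

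$$S(t)=S(y)+S'(y)(t-y)+S_2(y,t)(t-y)^2,$$

where $|S_2(y,t)|$ is at most half the maximum of $|S''|$ on the segment from $y$ to $t$. The identities

$$\int_{-1}^1\frac{\sqrt{1-t^2}}{y-t}\,dt=\frac\pi z,\qquad \int_{-1}^1\frac{\sqrt{1-t^2}}{(y-t)^2}\,dt=\frac{2\pi}{z^2-1}$$

give, for $1<|z|<1/\rho$,

$$g(z)=\int_{-1}^1\sqrt{1-t^2}\,S_2(y,t)\,dt-\frac\pi zS'(y)-\frac\pi2(1-z^{-2})\chi(y)^2 . \tag{13}$$

This formula continues $g$ to a neighborhood of $|z|\ge\rho$. By Cauchy's estimates and the maximum principle, $|g|\le C\Lambda^{-\eta}$ on $|z|\ge\rho$.

Choose $r_0>0$ so that the $3r_0$-neighborhood of $J$ lies in $\mathcal D$ and has $\omega\ge1-\eta$. On the convex $2r_0$-neighborhood, $\chi^2,S,S',S''$ are all $O(\Lambda^{1-\eta})$. The integral in Eq. 13 is real for real $y$. Hence

$$|\Im g|\le C\Lambda^{1-\eta}\quad\text{on }\Omega. \tag{14}$$

Let $\mathcal N=\{z:\operatorname{dist}(y,J)<r_0/2\}$ and $I_0=\{t\in[-1,1]:\operatorname{dist}(t,J)\ge2r_0\}$. For $z\in\mathcal N$, Eq. 13 gives

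$$g(z)=\int_{I_0}\frac{\sqrt{1-t^2}\,S(t)}{(y-t)^2}\,dt+O(\Lambda^{1-\eta}).$$

In this integral, $c\le\Re\,(y-t)^{-2}\le|y-t|^{-2}\le C$. The part of $\mu$ outside $I_0$ is $O(\Lambda^{1-\eta})$, which is $o(\mu)$ by Eq. 12. For large $k$, therefore,

$$c\mu\le\Re g\le|g|\le C\mu\quad\text{on }\mathcal N. \tag{15}$$

**Step 3: splitting the zeros.** In the disc variable $w=\rho/z$, factor

$$g=\pm w^2A^2\prod_lb_l.$$

Each $b_l$ is a Blaschke factor for one real zero or one conjugate pair of zeros. The function $A$ has real coefficients and no zeros in the open disc, and $|A|^2\le C\Lambda^{-\eta}$.

By Eq. 15, no zero lies in $\mathcal N$. So $c\le|b_l|\le1$ wherever $\operatorname{dist}(y,J)\le r_0/4$. The product $b_l(z)b_l(1/z)$ is a holomorphic function of $y$ there, and it equals $|b_l|^2$ on $J$. Its logarithm has bounded real part and is real on $J$, so it is bounded on a smaller fixed neighborhood. Thus the Chebyshev coefficients of $\log|b_l|$ on $J$ satisfy $|c_{l,i}|\le C\gamma^i$ for $i\ge0$, with a fixed $\gamma<1$.

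We choose signs $s_l$ by the rounding argument of Beck and Fiala (1981). Start with all $s_l=0$. While $q\ge1$ of them lie in $(-1,1)$, move those $q$ variables in a direction that preserves the $q-1$ sums $\sum_ls_lc_{l,i}$ with $i\le q-2$. Stop when one variable reaches $\pm1$, and repeat.

Sum $i$ stays zero until at most $i+1$ variables remain free. At the end, therefore,

$$\Big|\sum_ls_lc_{l,i}\Big|\le2(i+1)C\gamma^i .$$

It follows that $\sum_ls_l\log|b_l|$ extends holomorphically to a fixed neighborhood of $J$, with a bound independent of $k$. Define

$$u=c_0\Lambda^{\eta/2}\,wA\prod_{s_l=1}b_l,\qquad v=\pm c_0\Lambda^{\eta/2}\,wA\prod_{s_l=-1}b_l .$$

Choose the sign so that $uv=c_0^2\Lambda^\eta g$, and the constant $c_0$ so that $|u|,|v|\le1$.

**Step 4: the estimates.** The claim about $\log|u/v|$ was just proved. On $\Omega$ we have $|uv|=c_0^2\Lambda^\eta(g(z)g(1/z))^{1/2}$. By Eqs. 12 and 15, this also has the required extension, and it tends to zero as $k\to\infty$.

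On $\Omega$, both $|u|$ and $|v|$ are comparable to $(\Lambda^\eta\mu)^{1/2}$. Eqs. 12, 14 and 15 give

$$|u|,|v|\ge c\Lambda^{\theta/2+\eta},\qquad |u|\,|\arg(uv)|\le C(\Lambda^\eta\mu)^{1/2}\,\frac{\Lambda^{1-\eta}}{\mu}\le C\Lambda^{1-\theta/2-\eta}.$$

Take the largest $k$ with $c\Lambda^{\theta/2+\eta}\ge m$. The last bound is then at most $Cm^{(2-\theta-2\eta)/(\theta+2\eta)}$. This exponent tends to $(2-\theta)/\theta$ as $\eta\to0$, and renaming $\eta$ completes the proof. ∎
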